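# Steering Contextual Funnels: The Price of Delay under Coverability

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

In a funnel bandit, a user passes through $L$ stages, may drop off in any of them, and converts only after a total delay of $W$ rounds. We study funnels where users have i.i.d. contexts, the agent takes one of $K$ actions in every stage, and the state space may be too large for any state to be seen twice. We assume fixed stage delays and a known finite model class $\mathcal M$ that contains the true dynamics and has coverability at most $C$. Our algorithm has regret

$$\tilde O\big(L\sqrt{CKn\log|\mathcal M|}\big)+D+O\Big(\frac{W\log\Lambda}{\log W}\Big)+\Lambda^{O(1)}$$

over $n$ users. Here $\Lambda=CKL\log(|\mathcal M|nW)$, and $D\le W$ measures how soon drop-offs expose a bad action. We show that $D$ is necessary and that the third term is tight for large action sets. We also show that an agent can be forced to pay $\Omega(LW/\log W)$ if it fixes each user's policy on entry, or if it sees each trajectory only after the total delay. The result is statistical: the polynomial has a large degree, and we do not claim computational efficiency.

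## 1 INTRODUCTION

A *funnel bandit* [11] is an online learning problem where an *agent* chooses a marketing policy for each arriving user, watches the user move through a sequence of stages, and is rewarded if the user completes them all. Potluru et al. [11] observed that early drop-offs can rule out a policy long before any conversion is seen. They treat each policy as an unrelated arm, and leave contexts and lower bounds open.

An actual marketing policy is a sequence of decisions. During a trial subscription, the agent picks a message each week based on the user's profile and activity so far. This creates a new difficulty. To learn about a late stage, the agent must bring users there, which requires knowing the earlier stages. Learning the stages one after another takes about $L$ passes through the funnel. Accordingly, the bounds for delayed episodic reinforcement learning in [6, 14] multiply the total delay $W$ by at least $L$. With function approximation, they also multiply it by a dimension.

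These factors can be removed by *steering* users who are already in the funnel with feedback from the users ahead of them. We assume i.i.d. contexts, fixed delays, and a realizable finite model class with bounded coverability. This includes contextual funnels and low-rank dynamics with unknown features. Our results are as follows.

- The first $O(W\log\Lambda/\log W)+\Lambda^{O(1)}$ users suffice to learn the dynamics to inverse-polynomial accuracy under every policy (Theorem 5). When $W$ is a large enough polynomial in $\Lambda$, all of these users enter before the first conversion can be seen.
- Delay adds an exposure term $D\le W$ and a quantity of the same order as this number of users to a $\sqrt n$ regret bound (Theorem 7). No term depends on the number of states or contexts.
- Both delay terms are needed. Without steering, or without stage feedback, the cost can be $\Omega(LW/\log W)$ even when $D=W/L$ (Theorem 8).

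## 2 SETTING

Let $n,K,L\ge2$. The delays are known integers $0=w_0<w_1<\dots<w_L=W$, and stage $j$ lasts $\ell_j=w_j-w_{j-1}$ rounds. User $t\in[n]$, if still active, enters stage $j$ in round $t+w_{j-1}$ in a state $x\in X_j$. The agent then takes an action $a\in[K]$. The outcome is drawn from $P(\cdot\mid x,a)$ and is either a state in $X_{j+1}$ or a drop-off. It is observed at the start of round $t+w_j$. A user who reaches $X_{L+1}$ *converts*. All $n$ users are followed to the end.

The first state $c\in X_1$ is the *context*, drawn i.i.d. from an unknown distribution $\mathcal D$. Every state records its context, and $X_j(c)$ is the part of $X_j$ with context $c$. The sets $X_j$ are disjoint and finite, of arbitrary size. A *policy* maps states to distributions over actions.

**Our assumptions.** The agent knows a finite class $\mathcal M$ of kernels that contains $P$. Let $p_M^\sigma(x)$ be the probability that policy $\sigma$ visits $x$ in model $M$, given the context of $x$. Let $\nu_M(x)=\max_\sigma p^\sigma_M(x)$. We assume

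$$\sum_{x\in X_j(c)}\nu_M(x)\le C\qquad\text{for all } M\in\mathcal M,\ j\in[L+1],\ c\in X_1. \tag{1}$$

This is *coverability* [12], stated for states and conditioned on the context. It holds in the following cases.

- With $S$ states per context and stage, $C=S$ works, however the dynamics depend on the context. The funnel bandit of [11] with contexts has $S=K$, since the state only needs to remember the arm.
- If every stage kernel has rank at most $d$, as in [1], then $C=d$ works. Indeed, every row has coefficients in $[-1,1]$ in a maximum-volume basis of rows, so it is dominated by the sum of that basis.

**Regret.** For $x\in X_j$ and $h\ge j$, let $Q^h(x,a)$ be the largest probability of surviving stage $h$ after taking $a$ in $x$. Let $V^h(x)=\max_aQ^h(x,a)$. Both are nonincreasing in $h$. Write $V=V^L$ and $\Delta(x,a)=V(x)-Q^L(x,a)$. The regret is

$$R(n)=n\,\mathbb E_{c\sim\mathcal D}[V(c)]-\mathbb E[\text{number of conversions}].$$

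A user who follows $\sigma$ contributes $\mathbb E^\sigma[\sum_j\Delta(x_j,a_j)]\le1$ to it. Throughout, terms that refer to a stage the user does not reach are zero.

**Exposure.** An action is exposed once its survival probability falls below the optimal conversion probability by half of its gap. For $x\in X_j$, this takes

$$e(x,a)=\min\{w_h-w_{j-1}:\ h\ge j,\ Q^h(x,a)\le V(x)-\Delta(x,a)/2\}$$

rounds. The choice $h=L$ always qualifies. The *exposure cost* is

$$D=\sum_{r=0}^{W-1}\varphi(r),\qquad \varphi(r)=\max_\sigma\mathbb E^\sigma\Big[\sum_j\Delta(x_j,a_j)\,\mathbb 1\{e(x_j,a_j)>r\}\Big].$$

It is at most the longest exposure time of a suboptimal action, and hence at most $W$. In the notation of [11], $D\le\sum_i\Delta_iw_{j(i)}$, where $j(i)$ is the first stage with $\Delta_{i,j}\ge\Delta_i/2$. The agent does not know $D$.

## 3 FUNNEL ALGORITHMS

### 3.1 FunScout

`FunScout` explores with the first $N$ users, whom we call *scouts*. Given an accuracy $\alpha\in(0,1]$ and a failure probability $\delta\in(0,1)$, set

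$$\varepsilon=\frac{\alpha}{4L},\quad A=\frac{37CKL^4}{\varepsilon^2},\quad \beta=\log\frac{2L|\mathcal M|}{\delta},\quad N=\Big\lceil(A\beta)^{42}+\frac{72\,W\log A}{\log W}\Big\rceil. \tag{2}$$

Let $M_{s,j}$ be a maximum likelihood model for the outcomes of scouts $1,\dots,s$ in stages $1,\dots,j$. Let $\mathcal V_{s,j}$ be the set of models whose log-likelihood on these data is within $\beta$ of the maximum. For $s\le0$ there are no data. All ties are broken by a fixed rule.

Let $\pi_t$ be the policy of scout $t$. Since states need not repeat, visit counts cannot tell us where a model is reliable. We instead replay the past policies in the current model. For $x\in X_j$ and $\rho:X_j\to[0,1]$, define

$$\hat T_{s,j}(x)=\sum_{t=1}^{s}p^{\pi_t}_{M_{s,j}}(x),\qquad \mathrm{Trim}_{s,j,\rho}(y\mid x,a)=M_{s,j}(y\mid x,a)\,\mathbb 1\{\hat T_{s,j}(x)\ge N^{2/3}\rho(x)\}.$$

We say that $x$ is *kept* when the indicator equals one.

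Each scout carries a *forecast* $\rho_t$ of its visit probabilities, with $\rho_t=1$ on $X_1$. It also passes a *budget* $u_t$ to the scout one stage behind. We set $u_t=0$ for $t\le0$, and $u_t=0$ on $X_{L+1}$. These functions are defined on all states, whatever the scout's actual context and even after it drops off.

**Algorithm 1: `FunScout`, for scout $t$ and stage $j$**

*In round $t+w_{j-1}$:*

1. Let $s=t-\ell_j$ and $P^-_{t,j}=\mathrm{Trim}_{s,j,\rho_t}$. On $X_{j+1}$, let $\lambda_t=\nu_{M_{s,j}}$ and $b=\lambda_t+u_s$.
2. For a decision rule $\pi$ on $X_j$, let $f_\pi(y)=\sum_{x,a}\rho_t(x)\pi(a\mid x)P^-_{t,j}(y\mid x,a)$. Let $Y_{t,j}$ be the set of $y\in X_{j+1}$ with $b(y)>0$ and $f_{\rm unif}(y)>0$, where unif is the uniform rule.
3. Choose $\bar\pi$ to maximize $\sum_{y\in Y_{t,j}}b(y)\log f_\pi(y)$, and set $f_t=f_{\bar\pi}$ on $X_{j+1}$.
4. On $X_j$, set $u_t(x)=\rho_t(x)\max_a\sum_{y\in Y_{t,j}}P^-_{t,j}(y\mid x,a)\,b(y)/f_t(y)$.
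5. Act with $\pi_t=(1-1/L)\bar\pi+(1/L)\,\mathrm{unif}$.

*In round $t+w_j$, before planning stage $j+1$:*

6. Let $P^+_{t,j}=\mathrm{Trim}_{t-1,j,\rho_t}$ and $g_t(y)=\frac1K\sum_{x,a}\rho_t(x)P^+_{t,j}(y\mid x,a)$. On $X_{j+1}$, set $\rho_t=(1-1/L)f_t+g_t/L$.

Within a round, scouts are processed in increasing order of index. Scout $t-\ell_j$ finishes stage $j$ in the round in which scout $t$ enters it, so every input is available when needed. Moreover, all of $\pi_t$ is a function of the trajectories of scouts $1,\dots,t-1$. We can therefore index martingales by scouts, although the scouts overlap in time.

### 3.2 FunSteer

`FunSteer` has three phases and stops after user $n$. We use the squared Hellinger distance $H^2(p,q)=\sum(\sqrt p-\sqrt q)^2$. Let $\sigma_M$ be a policy that is optimal in every state of model $M$.

**Phase 1.** Run `FunScout` with $\delta=1/n$ and $\alpha=1/((L+\log|\mathcal M|)\log W)$.

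**Phase 2.** This phase serves users $N+r$ for $r\in[W]$. When such a user enters stage $j$, let $h\le L$ be the largest index with $w_h\le r+w_{j-1}$. All scouts have finished stage $h$ by then. If $h\ge j$, take the action that maximizes $Q^h$ in model $M_{N,h}$. Otherwise take action 1.

**Phase 3.** Split the remaining users into blocks $i=1,2,\dots$ of $W$ users, and let $\mathcal V=\mathcal V_{N,L}$. When block $i$ starts, blocks $i-2,i-4,\dots$ have finished. Let $\mu_i$ be the distribution on $\mathcal V$ proportional to the square root of their likelihood, or the uniform distribution if all likelihoods vanish.

Let $\hat J_M(\sigma)$ be the conversion probability of $\sigma$ in $M$, and let $\hat H^2(M,\bar M;\sigma)$ be the squared Hellinger distance between its trajectory laws in $M$ and $\bar M$. Both use the empirical distribution of the first $iW$ contexts. With $\eta=L\sqrt{CKn/(\beta\log n)}$, let $\omega_i$ be a distribution $\omega$ on $\mathcal V$ that minimizes

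$$\max_{\substack{M\in\mathcal V,\ \mathcal N\subseteq\mathcal V\\ \mu_i(\mathcal N)\ge2/3}}\ \mathbb E_{M'\sim\omega}\Big[\hat J_M(\sigma_M)-\hat J_M(\sigma_{M'})-\eta\sum_{\bar M\in\mathcal N}\mu_i(\bar M)\hat H^2(M,\bar M;\sigma_{M'})\Big]. \tag{3}$$

Each user in block $i$ independently draws $M'\sim\omega_i$ and follows $\sigma_{M'}$.

## 4 ANALYSIS

Let $H_j^2(M,M';\sigma)$ be the squared Hellinger distance between the trajectory laws of $\sigma$ through stage $j$, with contexts from $\mathcal D$. We use three standard facts, which hold for any context distribution.

**(F1)** Total variation satisfies $\mathrm{TV}\le H$, and taking marginals does not increase $H$.

**(F2)** For $i\le j$,
$$\mathbb E^\sigma_M\big[H^2(M(\cdot\mid x_i,a_i),M'(\cdot\mid x_i,a_i))\big]\le4H_j^2(M,M';\sigma).$$
This follows from $H(p\otimes k,p\otimes k')\le H(p\otimes k,p'\otimes k')+H(p',p)$, where $p,p'$ are the two laws of $(x_i,a_i)$ and $k,k'$ are the two kernels.

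**(F3)** From any state, the probabilities that $\sigma$ survives stage $h$ in two models differ by at most the expected sum of the TV distances between their kernels along the trajectory through stage $h$. The expectation may be taken in either model.

For a function $F$ on $X_j$, write $\langle F\rangle_j=\sum_c\mathcal D(c)\sum_{x\in X_j(c)}F(x)$.

### 4.1 FunScout Analysis

Let $p_t=p_P^{\pi_t}$, $T_s=\sum_{t=1}^sp_t$, and $H_M(x)=\max_aH(M(\cdot\mid x,a),P(\cdot\mid x,a))$. Set

$$\gamma=\frac{\varepsilon}{6L^2},\qquad m=\frac{4N^{2/3}}{\gamma},\qquad \xi=\frac{\sqrt{12KL\beta}}{N^{1/3}}.$$

By (2), $\xi\le\gamma/(3L)$. We start with the accuracy of the fitted models.

**Lemma 1.** *With probability at least $1-\delta$, the following holds for all $s\le N$ and $i\le j\le L$. We have $P\in\mathcal V_{s,j}$. Every $M\in\mathcal V_{s,j}$, with $\hat T=\sum_{t=1}^sp_M^{\pi_t}$, satisfies*

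$$\big\langle(\sqrt{T_s}-\sqrt{\hat T})^2\big\rangle_i\le3\beta,\qquad \langle T_sH_M^2\rangle_i\le12KL\beta,\qquad\langle\hat TH_M^2\rangle_i\le12KL\beta.$$

*Proof.* Fix $M$ and $j$. Let $\Gamma_s$ be the likelihood ratio of $M$ to $P$ on the first $s$ scouts and $j$ stages. Both $\Gamma_s$ and $\sqrt{\Gamma_s}\exp(\frac12\sum_{t\le s}H_j^2(M,P;\pi_t))$ are nonnegative supermartingales that start at 1. By Ville's inequality and a union bound, all of these processes stay below $e^\beta$ with probability at least $1-\delta$.

On this event $P\in\mathcal V_{s,j}$. Any $M\in\mathcal V_{s,j}$ has $\Gamma_s\ge e^{-\beta}$, and so $\sum_{t\le s}H_j^2(M,P;\pi_t)\le3\beta$.

The first bound follows from (F1) and $(\sqrt{\sum a_t}-\sqrt{\sum b_t})^2\le\sum(\sqrt{a_t}-\sqrt{b_t})^2$. The other two follow from (F2), applied under $P$ and under $M$, because $\pi_t$ gives every action probability at least $1/(KL)$. □

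For the rest of this subsection, fix scout data for which Lemma 1 holds. We next show that forecasts barely overstate the true visit probabilities.

**Lemma 2.** *For all $t\in[N]$ and $j\in[L]$, $\langle(\rho_t-p_t)_+\rangle_j\le L\xi$.*

*Proof.* The forecast has mass at most 1 on each $X_j(c)$. For either model $M$ used by scout $t$ in stage $j$, Cauchy–Schwarz and Lemma 1 give

$$\langle\rho_t\mathbb 1\{\text{kept}\}H_M\rangle_j\le\big(N^{-2/3}\langle\hat TH_M^2\rangle_j\big)^{1/2}\le\xi.$$

Let $\rho'$ be the result of propagating $\rho_t$ from $X_j$ by $\pi_t$ and $P$. By step 6 and (F1), $\langle(\rho_t-\rho')_+\rangle_{j+1}\le\xi$. Also $\langle(\rho'-p_t)_+\rangle_{j+1}\le\langle(\rho_t-p_t)_+\rangle_j$, since both measures are propagated by the same kernel. The claim follows by induction from $\rho_t=p_t$ on $X_1$. □

Now fix a policy $\sigma$ and let $q=p_P^\sigma$. Let $x_1,a_1,x_2,\dots$ be the trajectory of an independent *test user* who follows $\sigma$. In the rest of this subsection, probabilities refer to this user. For every $F\ge0$,

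$$\mathbb E[F(x_j)/q(x_j)]\le\langle F\rangle_j. \tag{4}$$

A state $x$ is *$s$-covered* if $T_s(x)\ge mq(x)$. This property is monotone in $s$. By Cauchy–Schwarz and Lemma 1,

$$\langle q\,\mathbb 1\{s\text{-covered}\}H_M\rangle_i\le\sqrt{12KL\beta/m}\le\xi\qquad\text{for } M\in\mathcal V_{s,j},\ i\le j. \tag{5}$$

Scout $t$ is *faulty* if there are $j\in[L]$ and $s\in\{t-\ell_j,t-1\}$ such that the test user reaches $X_{j+1}$, the states $x_1,\dots,x_j$ are $s$-covered, and at least one of the following fails:

$$\mathrm{Trim}_{s,j,\rho_t}(x_{j+1}\mid x_j,a_j)\ge(1-1/L)P(x_{j+1}\mid x_j,a_j),\qquad \nu_{M_{s,j}}(x_{j+1})\ge\gamma q(x_{j+1}). \tag{6}$$

**Lemma 3.** *The expected number of faulty scouts is at most $\varepsilon N/L$.*

*Proof.* Fix $t,j,s$, and write $M=M_{s,j}$ and $\hat T=\hat T_{s,j}$. We bound four events, each intersected with the event that $x_1,\dots,x_j$ are $s$-covered.

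1. The event $\rho_t(x_j)>q(x_j)/\gamma$ has probability at most $\gamma$, by (4) and Markov's inequality.
2. If $\hat T(x_j)<T_s(x_j)/4$, then $mq\le T_s\le4(\sqrt{T_s}-\sqrt{\hat T})^2$ at $x_j$. By Lemma 1, this event has probability at most $12\beta/m\le\xi$.
3. Given $x_j$ and $a_j$, the event $M(x_{j+1}\mid x_j,a_j)<(1-1/L)P(x_{j+1}\mid x_j,a_j)$ has probability at most $LH_M(x_j)$, by (F1). By (5), its total probability is at most $L\xi$.
4. Let $q'(y)$ be the probability, given the context, of reaching $y$ with all preceding states $s$-covered. Propagating one stage at a time and using (5) gives $\langle(q'-p_M^\sigma)_+\rangle_{j+1}\le L\xi$. Since $p_M^\sigma\le\nu_M$, the event $\nu_M(x_{j+1})<\gamma q(x_{j+1})$ has probability at most $L\xi+\gamma$.

Outside the first two events, $\hat T(x_j)\ge m\gamma\rho_t(x_j)/4=N^{2/3}\rho_t(x_j)$, so $x_j$ is kept. Hence (6) holds outside the four events. Their total probability is at most $2\gamma+3L\xi\le3\gamma$. Summing over at most $2LN$ triples gives $6L\gamma N=\varepsilon N/L$. □

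The next lemma controls all scouts who act in the same round. Define

$$G_{t,j}=\frac{\rho_t(x_j)}{f_t(x_{j+1})}\cdot\frac{P^-_{t,j}(x_{j+1}\mid x_j,a_j)}{P(x_{j+1}\mid x_j,a_j)},\qquad Z'_{t,j}=\frac{\rho_t(x_j)\,q(x_{j+1})}{q(x_j)\,g_t(x_{j+1})}\cdot\frac{P^+_{t,j}(x_{j+1}\mid x_j,a_j)}{P(x_{j+1}\mid x_j,a_j)}.$$

We set $G_{t,j}=0$ unless $x_{j+1}\in Y_{t,j}$, and $Z'_{t,j}=0$ unless $g_t(x_{j+1})>0$. In round $\tau$, stage $j$ is entered by user $t_j=\tau-w_{j-1}$. For $i\le j$ with $t_i,\dots,t_j\in[N]$, let

$$Z_\tau(i,j)=G_{t_i,i}\cdots G_{t_j,j}\cdot\frac{\lambda_{t_j}(x_{j+1})}{q(x_i)}.$$

**Lemma 4.** *For every round $\tau$, $\mathbb E[\sum_{i\le j}Z_\tau(i,j)]\le CL^2$. For every $t$ and $j$, $\mathbb E[Z'_{t,j}]\le K$.*

*Proof.* The objective in step 3 is finite at the uniform rule, so $f_t>0$ on $Y_{t,j}$. The objective is concave and separates over contexts. First-order optimality therefore gives, for every rule $\pi$ and context $c$,

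$$\sum_{y\in Y_{t,j}\cap X_{j+1}(c)}b(y)\frac{f_\pi(y)}{f_t(y)}\le\sum_{y\in X_{j+1}(c)}b(y).$$

When $\pi$ takes the maximizing actions in step 4, the left side equals $\sum_{x\in X_j(c)}u_t(x)$. By (1), the budget thus grows by at most $C$ each time it is passed back a stage. Hence $\langle u_t\rangle_j\le CL$ for all $t$ and $j$.

We claim that

$$\mathbb E\Big[\sum_{j\ge i}G_{t_i,i}\cdots G_{t_j,j}\,\lambda_{t_j}(x_{j+1})\ \Big|\ x_i\Big]\le u_{t_i}(x_i).$$

Use backward induction on $i$, noting that $t_{i+1}=t_i-\ell_i$. The left side is at most

$$\mathbb E\big[G_{t_i,i}\,(\lambda_{t_i}+u_{t_i-\ell_i})(x_{i+1})\mid x_i\big].$$

This also holds in the base cases $i=L$ and $t_i-\ell_i\le0$, where the sum has one term. In this expectation $P$ cancels, and what remains is at most $u_{t_i}(x_i)$ by step 4. Dividing the claim by $q(x_i)$, applying (4), and summing over $i$ proves the first bound.

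For the second, $\sum_{x,a}\rho_t(x)\sigma(a\mid x)P^+_{t,j}(y\mid x,a)\le Kg_t(y)$. Hence $\mathbb E[Z'_{t,j}]\le K\langle q\rangle_{j+1}\le K$. □

We can now prove the exploration guarantee. The proof evaluates one product in two ways, first by scout and then by round.

**Theorem 5.** *Under the assumptions of Section 2, run `FunScout` with $N$ scouts as in (2). With probability at least $1-\delta$ over the scouts, the following holds for all $h\in[L]$. We have $P\in\mathcal V_{N,h}$, and every $M\in\mathcal V_{N,h}$ and every policy $\sigma$ satisfy*

$$\sum_{j=1}^h\mathbb E^\sigma_P\big[\mathrm{TV}(M(\cdot\mid x_j,a_j),P(\cdot\mid x_j,a_j))\big]\le\alpha.$$

*Proof.* We show that, with probability at least $1-3\varepsilon$, all states that the test user visits in $X_1,\dots,X_L$ are $N$-covered. By (5) and (F1), the sum is then at most $L(3\varepsilon+\xi)\le\alpha$.

*Step 1: three likely events.* Let

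$$U=\sum_{j=1}^L\Big(m+\frac{\nu_P(x_j)+\sum_{t=1}^N(\rho_t-p_t)_+(x_j)}{q(x_j)}\Big),\qquad Z=\frac{16}{\gamma}\sum_{\tau}\sum_{i\le j}Z_\tau(i,j)+2L\sum_{t,j}Z'_{t,j}.$$

Scouts act in at most $N+W$ rounds. By Lemmas 2–4, (4), and Markov's inequality, the following hold together with probability at least $1-3\varepsilon$:

$$\#\{\text{faulty scouts}\}\le\frac NL,\qquad U\le\frac{L(m+C+NL\xi)}{\varepsilon},\qquad Z\le\frac{18(N+W)CKL^2}{\gamma\varepsilon}. \tag{7}$$

Fix a trajectory that satisfies (7). Suppose that one of its states in $X_1,\dots,X_L$ is not $N$-covered. We derive a contradiction.

For $t\in[N]$, let $h(t)$ be the first $j$ such that $x_j$ is not $(t-1)$-covered. It exists and is nondecreasing in $t$. A pair $(t,j)$ with $j<h(t)$ is a *move*. Let $r_{t,j}=\rho_t(x_j)/q(x_j)$, so that $r_{t,1}=1$. If $t$ is not faulty, then (6) with $s=t-1$ and step 6 show inductively that $r_{t,j}>0$ for $j\le h(t)$. Define

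$$\Pi=\prod_{t\text{ not faulty}}\ \prod_{j<h(t)}\frac{r_{t,j}}{r_{t,j+1}}=\prod_{t\text{ not faulty}}\frac1{r_{t,h(t)}}.$$

*Step 2: grouping by scout.* For any state $x$, the sum of $p_t(x)$ over those $t$ for which $x$ is not $(t-1)$-covered is at most $mq(x)+\nu_P(x)$. Hence $\sum_tr_{t,h(t)}\le U$. By (7),

$$\frac{2U}{N}\le\frac{2L}{\varepsilon}\Big(\frac{24L^2}{\varepsilon}+C+L\sqrt{12KL\beta}\Big)N^{-1/3}\le A\beta N^{-1/3}<1.$$

At least $N/2$ scouts are not faulty, so the AM–GM inequality gives

$$\log\Pi\ge\frac N2\Big(\frac13\log N-\log(A\beta)\Big). \tag{8}$$

*Step 3: grouping by round.* A move $(t,j)$ is *planned* if $x_1,\dots,x_j$ are all $(t-\ell_j)$-covered, and *blind* otherwise. Let $s_j$ be the least $s$ for which these states are all $s$-covered. A blind move has $t-\ell_j<s_j\le t-1$. There are thus fewer than $\ell_j$ blind moves in stage $j$, and at most $W$ in total.

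For a blind move of a non-faulty scout, (6) and $\rho_t\ge g_t/L$ give

$$r_{t,j}/r_{t,j+1}\le2LZ'_{t,j}. \tag{9}$$

For a planned move of a non-faulty scout, (6) gives $x_{j+1}\in Y_{t,j}$. Together with $\rho_t\ge(1-1/L)f_t$, it also gives $\rho_t(x_j)/\rho_t(x_{j+1})\le(1-1/L)^{-2}G_{t,j}$.

A *run* is a maximal sequence of planned moves $(t_i,i),\dots,(t_j,j)$ of non-faulty scouts that occupy consecutive stages in one round $\tau$. The factors $q$ telescope along a run. Using $(1-1/L)^{-2L}\le16$ and the second part of (6),

$$\prod_{k=i}^j\frac{r_{t_k,k}}{r_{t_k,k+1}}\le16\,G_{t_i,i}\cdots G_{t_j,j}\,\frac{q(x_{j+1})}{q(x_i)}\le\frac{16}{\gamma}Z_\tau(i,j). \tag{10}$$

We now count the runs. The moves of a round occupy an interval of stages, because $t_j$ decreases in $j$ and $h$ is nondecreasing. Deleting one move adds at most one interval. We delete at most $W$ blind moves and at most $N$ moves of faulty scouts. So there are at most $2(N+W)$ runs.

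Thus $\Pi$ is a product of at most $3(N+W)$ factors of the forms (9) and (10). They are bounded by distinct terms of $Z$. Padding with ones and applying AM–GM and (7),

$$\log\Pi\le3(N+W)\log\Big(1+\frac{Z}{3(N+W)}\Big)\le3(N+W)\log A. \tag{11}$$

*Step 4: the contradiction.* By (8) and (11),

$$N\Big(\frac13\log N-\log(A\beta)-6\log A\Big)\le6W\log A.$$

Since $N\ge(A\beta)^{42}$, this implies $N\log N\le36W\log A$. However, $N\ge72W\log A/\log W>\sqrt W$, and so $N\log N>36W\log A$. □

### 4.2 FunSteer Analysis

Phase 3 needs a decoupling bound that ignores an arbitrary third of the weight of $\mu_i$.

**Lemma 6.** *The minimum of (3) is at most $21CKL^2/\eta$.*

*Proof.* By the minimax theorem, it suffices to respond to any distribution of $(M,\mathcal N)$. Let $(M',\mathcal N')$ be an independent copy, and let $\omega$ be the law of $M'$. Draw $\bar M\sim\mu_i$ independently and set

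$$I=\mathbb E\big[\mathbb 1\{\bar M\in\mathcal N\}\hat H^2(M,\bar M;\sigma_{M'})\big].$$

By symmetry, the expected value gap in (3) equals $\mathbb E[\hat J_M(\sigma_M)-\hat J_{M'}(\sigma_M)]$. Since $\mu_i(\mathcal N\cap\mathcal N')\ge1/3$, it is at most

$$3\,\mathbb E\big[\mathbb 1\{\bar M\in\mathcal N\}\,|\hat J_M(\sigma_M)-\hat J_{\bar M}(\sigma_M)|\big]+3\,\mathbb E\big[\mathbb 1\{\bar M\in\mathcal N'\}\,|\hat J_{\bar M}(\sigma_M)-\hat J_{M'}(\sigma_M)|\big].$$

The second expectation is at most $\sqrt I$, by (F1) and symmetry.

For the first, fix $\bar M$ and a stage. Let $o_M(x,a)$ be the probability that $\sigma_M$ visits $(x,a)$ in $\bar M$, including the draw of the context. Let $\bar o=\mathbb E[o_M]$. By (1), $\mathbb E[\sum_{x,a}o_M^2/\bar o]\le CK$, with $0/0=0$. Let $\kappa_M(x,a)$ be the Hellinger distance between the kernels of $M$ and $\bar M$. By Cauchy–Schwarz,

$$\mathbb E\Big[\mathbb 1\{\bar M\in\mathcal N\}\sum_{x,a}o_M\kappa_M\Big]\le\Big(CK\,\mathbb E\Big[\mathbb 1\{\bar M\in\mathcal N\}\sum_{x,a}\bar o\,\kappa_M^2\Big]\Big)^{1/2}.$$

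By (F2) and Jensen's inequality, the right side averages over $\bar M$ to at most $2\sqrt{CKI}$. Summing over stages with (F3) bounds the first expectation by $2L\sqrt{CKI}$.

The expected payoff is therefore at most $9L\sqrt{CKI}-\eta I\le21CKL^2/\eta$. □

**Theorem 7.** *Under the assumptions of Section 2, let $\Lambda=CKL\log(|\mathcal M|nW)$. There is a universal constant $c_0$ such that `FunSteer` satisfies*

$$R(n)\le c_0L\sqrt{CKn\log(L|\mathcal M|n)\log n}+D+c_0\frac{W\log\Lambda}{\log W}+\Lambda^{c_0}.$$

*Proof.* Phase 1 costs at most $N$. We may assume $n>N$. Failure of Theorem 5 costs at most $n\delta=1$, so condition on scout data for which it holds.

*Phase 2.* User $N+r$ follows a policy determined by the scout data. Fix a stage $j$ and let $h$ be as in the algorithm. If $e(x_j,a_j)\le r$, then $h\ge j$, and monotonicity in $h$ gives

$$\Delta(x_j,a_j)\le2\big(V^h(x_j)-Q^h(x_j,a_j)\big).$$

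Consider the two policies that maximize survival of stage $h$ in $P$ and in $M_{N,h}$. The action $a_j$ is that of the second. So the nonnegative quantity $V^h(x_j)-Q^h(x_j,a_j)$ is at most the sum of the errors that $M_{N,h}$ makes in evaluating these two policies from $x_j$.

Apply (F3) and Theorem 5 to the policies that follow user $N+r$ before stage $j$ and then switch to one of these two. Each error has expectation at most $\alpha$. The user therefore costs at most $\varphi(r)+4L\alpha$. Since $\varphi$ is nonincreasing, Phase 2 costs at most $D+4L\alpha W$.

*Phase 3.* Complete the last block with fictitious users, which only adds regret. There are at most $n/W$ blocks. Let $\psi_i(M)=\mathbb E_{M'\sim\omega_i}[H_L^2(M,P;\sigma_{M'})]$. Given all earlier users, Jensen's inequality yields

$$\mathbb E\Big[\log\frac{\mu_{i+2}(P)}{\mu_i(P)}\Big]\ge-\log\sum_M\mu_i(M)\Big(1-\frac{\psi_i(M)}2\Big)^W\ge\frac13\sum_M\mu_i(M)\min\{1,W\psi_i(M)\}.$$

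Telescoping over odd and even blocks gives

$$\mathbb E\Big[\sum_i\sum_M\mu_i(M)\min\{1,W\psi_i(M)\}\Big]\le6\log|\mathcal M|. \tag{12}$$

Let $\mathcal N_i=\{M\in\mathcal V:W\psi_i(M)\le1\}$. Call block $i$ *bad* if $\mu_i(\mathcal N_i)<2/3$. By (12), the expected number of bad blocks is at most $18\log|\mathcal M|$. By Theorem 5 and (F3), every $\sigma_M$ with $M\in\mathcal V$ is $2\alpha$-optimal. Bad blocks thus cost at most $36\alpha W\log|\mathcal M|$.

For the other blocks, apply Hoeffding's and Bernstein's inequalities to the first $iW$ contexts. With unconditional probability at least $1-1/n$, the following hold for all $i$ and all $M,M'\in\mathcal M$:

- the true regret of $\sigma_{M'}$ exceeds $\hat J_P(\sigma_P)-\hat J_P(\sigma_{M'})$ by at most $O(\sqrt{\beta/(iW)})$;
- $\hat H^2(P,M;\sigma_{M'})\le2H_L^2(P,M;\sigma_{M'})+O(\beta/(iW))$.

Failure costs at most 1. Otherwise, Lemma 6 applied to the pair $(P,\mathcal N_i)$ bounds the cost of a block that is not bad by

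$$\frac{21CKL^2W}{\eta}+2\eta\sum_{M\in\mathcal N_i}\mu_i(M)W\psi_i(M)+O\Big(\frac{\eta\beta}{i}+\sqrt{\frac{\beta W}{i}}\Big).$$

By (12), the expected sum of these terms is $O(CKL^2n/\eta+\eta\beta\log n+\sqrt{\beta n})$. This is $O(L\sqrt{CKn\beta\log n})$.

Finally, $4L\alpha W+36\alpha W\log|\mathcal M|\le36W/\log W$. Since $A\beta\le\Lambda^{O(1)}$, we also have $N\le\Lambda^{O(1)}+O(W\log\Lambda/\log W)$. □

### 4.3 Discussion

- There is a universal $c_1$ such that, for every $\zeta\in(0,1)$ and $W\ge\Lambda^{c_1/\zeta}$, the last three terms of Theorem 7 total at most $D+\zeta W$. In this regime, delay costs at most $(1+\zeta)W$ for every class satisfying our assumptions. It costs much less when bad actions are exposed early.
- The first term has the form of the undelayed coverability bound in [12], whose state-action coefficient corresponds to our $CK$. We do not claim that its dependence on $L$ is optimal.
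- For a single decision without contexts, `FunUCB` [11] has a logarithmic gap-dependent bound that can be entirely free of $W$. Theorem 7 does not recover that bound. Part (b) below shows that such freedom from $W$ is impossible in general once every stage has a decision.

### 4.4 Lower Bounds

A *lock* has one state per stage, equal stage lengths $\ell=W/L$, and secret actions $a_1^*,\dots,a_L^*$. A user survives stage $j$ exactly when given $a_j^*$. The class of locks has $C=1$, $|\mathcal M|=K^L$, and $D=W/L$.

**Theorem 8.** *Let $k=\lceil\log_K(4W)\rceil$.*

*(a) For any delays and any $h\in[L]$, there is a class with $C\le K$, $|\mathcal M|=K$, and $D=w_h$ on which every agent has worst-case regret at least $(1-1/K)\min\{n,w_h\}$.*

*(b) If $L\ge k$, every agent has $R(n)\ge\frac12\min\{n,W/(4k)\}$ on some lock.*

*(c) Let $L\ge2k$ be even. Suppose that the agent fixes each user's policy on entry, or that it may use the outcomes of user $t$ for other users only from round $t+W$ on. Then $R(n)\ge\frac12\min\{n,LW/(16k)\}$ on some lock.*

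*Proof.* For (a), let the first action select one of $K$ lanes, and let later actions have no effect. Users in one uniformly random lane convert, and all others drop off in stage $h$. The first $w_h$ users choose their lanes before any outcome of that stage is seen. Each of them fails with probability $1-1/K$.

For (b) and (c), draw the secrets independently and uniformly, and fix the agent's randomness. Let $v_j$ be the first user to survive stage $j$. Set $v_0=1$, and $v_j=\infty$ if there is no such user.

Consider a group of stages $j+1,\dots,j+k$ and an integer $g\le W$. Suppose that two conditions hold:

- $v_j$ is determined by $a_1^*,\dots,a_j^*$;
- in each stage $i$ of the group, the actions given to users $v_j,\dots,v_j+g-1$ are determined by $a_1^*,\dots,a_{i-1}^*$.

Then each of these users survives the group with probability at most $K^{-k}$. Hence $\mathbb P(v_{j+k}<v_j+g)\le gK^{-k}\le1/4$. Given $B$ disjoint groups of this kind, Markov's inequality shows that $v_L\ge1+gB/2$ with probability at least $1/2$. The average regret is then at least $\frac12\min\{n,gB/2\}$.

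For (b), two runs whose first $i-1$ secrets agree coincide until the first outcome of stage $i$. When $i>j$, that outcome arrives no earlier than round $v_j+i\ell$. Taking $i=j+1$ gives the first condition. User $v_j+r$ enters stage $i$ in round $v_j+r+(i-1)\ell$, so the second holds with $g=\ell$. Take $B=\lfloor L/k\rfloor\ge L/(2k)$.

For (c), we verify the conditions with $g=W/2$ and $B=\lfloor L/(2k)\rfloor\ge L/(4k)$. The first condition holds as in (b).

If policies are fixed on entry, place the groups in the second half of the funnel. The relevant users enter before round $v_j+(j+1)\ell$, so their policies depend only on the first $j$ secrets.

If feedback is withheld, place the groups in the first half. The relevant actions are taken before round $v_j+W$. They depend only on the user's own past and on users before $v_j$. By induction on the user index, the trajectories of those earlier users are determined by the first $j$ secrets. □

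When $L\ge k$ and $L\log(nW)\le K\le W$, locks have $\log\Lambda=O(\log K)$. For $n\ge W$, part (b) then matches the third term of Theorem 7 up to a constant. With $K=2$ and $n\ge LW$, part (c) gives $\Omega(LW/\log W)$.

## 5 RELATED WORK

The funnel model and the use of survival probabilities as upper bounds on conversion are due to [11]. Our exposure time adapts their stage-dependent gap. Contextual funnels are studied in [13], where the difficulty is sparse data in deep stages rather than delay. Funnels with sequential interventions are modeled as Markov decision processes in [7].

Additive delay costs in stochastic bandits are established in [8]. The closest regret bounds to ours are those of [6, 14] for episodic reinforcement learning. With returns scaled to $[0,1]$, the delay term in [14] is of order $(L+\log\log n)W$ for tabular problems. For general value-function classes it is $LW$ times an eluder dimension, up to logarithms. These works make different structural assumptions and receive each trajectory as a whole. Theorem 8(c) shows that their protocol cannot give Theorem 7. Its proof is a timed version of the familiar combination-lock argument, and a related lower bound on the number of batches appears in [16]. Learning from unfinished customer interactions was proposed in [10], and policy updates during rollouts are used for language models in [9].

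Several of our tools are borrowed. Coverability comes from [12]. Lemma 1 is the standard analysis of maximum likelihood [1, 15]. Step 3 of `FunScout` is an Eisenberg–Gale program [4], and we use its classical optimality condition. Phase 3 adapts estimation-to-decisions [5] with tempered weights [3, 15]. The maximum-volume basis in Section 2 is a barycentric spanner [2].

## 6 CONCLUSIONS AND OPEN PROBLEMS

For realizable finite classes with bounded coverability, i.i.d. contexts, and fixed delays, steering reduces the cost of delay to $D+O(W\log\Lambda/\log W)$ plus a polynomial in $\Lambda$. Both stage feedback and the ability to act on it inside the funnel are needed for this guarantee.

We made no attempt to optimize the polynomial, and it is far too large for practical use. Reducing it and finding an efficient implementation remain open. Our proof also relies on likelihoods and on users never overtaking each other. It does not cover value-based function approximation, adversarial contexts, or stage lengths that depend on the state.
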